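# Anchor-Based Client Scheduling for Federated Learning: Within 1+ε of the Best Synchronous Schedule under Latencies Correlated across Clients

Claude

*Autonomous unpublished manuscript*

**Abstract**—A synchronous round of federated learning (FL) lasts as long as its slowest selected client, and the latencies of different clients can be strongly correlated. This work studies online client scheduling (CS) with $K$ clients, $N$ channels, random availability and per-client participation quotas. Latencies are bounded. Latency vectors and available sets are i.i.d. over rounds and independent of each other, but their distributions are otherwise arbitrary and unknown. We propose CS-Anchor-Q, which may close a round as soon as $O(1/\varepsilon)$ learned *anchor* clients have reported. Its benchmark is the best fair policy that knows both distributions and waits for all selected clients or for a deadline from a finite menu. In expectation, CS-Anchor-Q collects the updates required in $T$ rounds, up to a shortfall of $\tilde O(\sqrt T)$, within $1+\varepsilon$ times the benchmark's wall-clock time plus $\tilde O(\sqrt T)$. For a fixed menu and fixed $\varepsilon$, the hidden factors are $K^{\tilde O(\varepsilon^{-1/2})}$ and each round takes $K^{O(1/\varepsilon)}$ operations, for every $N$. Under an exponential form of Feige's random 3-SAT hypothesis, the exponent $1/\varepsilon$ is optimal for all schedulers, however they close their rounds. Unconditionally, $K^{\Omega(\log(1/\varepsilon))}$ rounds are necessary.

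**Index Terms**—Federated learning, client scheduling, stragglers, fairness, multi-armed bandit (MAB), approximation scheme

## I. Introduction

In federated learning (FL) [1], an access point (AP) trains a model from updates computed on many devices. Only a few devices can upload in each round, and a synchronous round ends when the last of them reports. Xia et al. [2] formulated the resulting client scheduling (CS) task as a multi-armed bandit (MAB) problem. The AP must minimize the total wall-clock time without knowing the latency statistics, while clients come and go and each client is owed a share of the rounds. The cost of a round is the *expected maximum* of the selected latencies. Existing guarantees related to this cost fall into three groups.

The first group works with the mean latencies of individual clients [2]–[5]. In particular, the analysis in [2] replaces the expected maximum by the maximum of the expectations. This can lose a factor of order $N$ on $N$ channels. For example, suppose that $N$ clients independently have latency $1$ with a small probability $p$ and latency $0$ otherwise, and that $N$ others have constant latency $2p$. The first clients have the smaller means, but their round time is about $Np$. The guarantee in [5] does concern the true round time, with a factor that depends on the noise level.

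The second group learns whole distributions and assumes that the arms are independent. It includes results for exponential response times [6], and general reductions to an offline optimization oracle [7], [8]. Shared interference, load and usage patterns all violate independence.

The third group allows dependence, and its main results are negative. For the related Best-of-K problem, Simchowitz et al. [9] showed that a learner may have to try essentially every subset, and asked whether moderate accuracy can be reached more cheaply. Even with a known distribution, minimizing the expected maximum contains the Minimum $k$-Union problem, whose best polynomial-time approximation factor is conjectured to be polynomially large [10].

In practice, systems avoid long waits by discarding stragglers, through backup workers, over-selection or deadlines [11]–[13]. This can starve slow clients, which is what the fairness constraint of [2] was introduced to prevent.

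In this work, we show that discarding a carefully chosen small share of updates overcomes both obstacles of the third group, and starves no client. The AP marks a few selected clients as *anchors* and closes the round when they have reported. The other selected clients count if they arrive in time. The number of anchors depends only on the desired accuracy. Once the anchors are fixed, choosing the other clients is a sorting problem.

Throughout, latencies are bounded, and latency vectors and available sets form two independent i.i.d. sequences. The contributions are as follows.

- We show that $r$ anchors suffice to retain a fraction $r/(r+1)$ of every client's quota, with no increase in expected round time. This holds for any joint latency distribution and any feasible quotas. An online algorithm attains it in expectation, up to $\tilde O(\sqrt T)$ terms, with $O(K^{r+1})$ operations per round for a fixed deadline menu (Theorem 3).
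- We obtain an online polynomial-time approximation scheme for the problem of [2], including its availability and fairness constraints. The benchmark waits for all selected clients or for a deadline, whereas the algorithm may close rounds earlier. For ratio $1+\varepsilon$, the exponent of $K$ is $O(1/\varepsilon)$ in the running time and $O(\varepsilon^{-1/2}\log(2/\varepsilon))$ in the regret (Corollary 1). Neither exponent depends on $N$, and the quotas need no slack.
- We prove that every scheduler with ratio $1+\varepsilon$ needs time $K^{\Omega(1/\varepsilon)}$, assuming that refuting random 3-SAT takes exponential time (Theorem 2). It also needs $K^{\Omega(\log(1/\varepsilon))}$ rounds, with no complexity assumption (Theorem 1).

To our knowledge, this is the first polynomial-time guarantee with ratio close to one for this scheduling problem under arbitrary dependence.

Several ingredients come from elsewhere. The sampling argument behind the anchors is the one used for stable lotteries in committee selection [14]. The estimates use approximate inclusion–exclusion [15]. Combining optimism with virtual queues or dual updates follows [16], [17]. Theorem 1 adapts the parity construction of [9]. Theorem 2 combines the approach of Feige [18] with randomized products in the style of [19].

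Section II gives the model. Section III proves the lower bounds in the ideal scenario. Section IV presents the algorithm for the non-ideal scenario, which contains the ideal one. Section V concludes.

## II. System Model and Problem Formulation

An AP serves the clients $\mathcal K=\{1,\dots,K\}$ over $N\le K$ channels. As in [2], the amount of participation that training needs is taken as given, and the goal is to obtain it quickly.

### A. Training Latency

Let $\tau_k(t)\in[0,1]$ be the time that client $k$ needs in round $t$, normalized by the maximal round length. The vectors $(\tau_k(t))_{k\in\mathcal K}$ are i.i.d. over $t$. Their distribution is unknown, and their coordinates may be arbitrarily dependent. For $R\subseteq\mathcal K$, write $\tau_R=\max_{k\in R}\tau_k$, with $\tau_\emptyset=0$.

In round $t$, the AP starts a set $S(t)$ of clients and closes the round at some time $\hat\tau(t)$. It may use earlier rounds, the arrivals so far, and its own randomness. Define

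$$b_k(t)=\mathbb 1\{k\in S(t),\ \tau_k(t)\le\hat\tau(t)\},\qquad b_0(t)=\sum_{k\in\mathcal K}b_k(t).$$

Thus $b_k(t)$ records a *delivered* update. Late updates are lost, and their latencies are not observed.

### B. Availability Constraint

The available sets $A(t)\subseteq\mathcal K$ are i.i.d. with an arbitrary unknown distribution, and are independent of the latencies. The AP sees $A(t)$ and then chooses

$$S(t)\subseteq A(t),\qquad |S(t)|\le n(A(t)),\qquad\text{where } n(A)=\min\{N,|A|\}.$$

### C. Fairness Constraint

A known vector $\mathbf c=(c_0,\dots,c_K)\in[0,1]^{K+1}$ gives the quotas. Set

$$a_k(A)=c_k\quad(k\in\mathcal K),\qquad a_0(A)=c_0\,n(A),\qquad q_j=\mathbb E\,a_j(A(t)).$$

The requirement is an average of at least $q_j$ per round for each $b_j$. Hence $c_k$ is the share of rounds owed to client $k$, and $c_0$ is the required channel utilization. Only delivered updates count.

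### D. Problem Formulation

Let $\Theta\subset(0,1]$ be a finite menu of deadlines with $1\in\Theta$. A **synchronous policy** maps $A$ to a possibly random pair $(S,\theta)$ with $S\subseteq A$, $|S|\le N$ and $\theta\in\Theta$. It closes the round at $\min\{\theta,\tau_S\}$. The benchmark is

$$\tau^*=\min\big\{\mathbb E\,\hat\tau:\ \text{synchronous policies with }\mathbb E\,b_j\ge q_j\text{ for }0\le j\le K\big\}.\tag{1}$$

We call $\mathbf c$ feasible if such a policy exists. Choosing $(S,\theta)$ as a function of past rounds cannot improve on (1), since averaging over rounds gives a synchronous policy with the same performance.

With $\Theta=\{1\}$ and $c_0=1$, (1) is the per-round problem of [2]. In the **ideal scenario**, we also have $A(t)=\mathcal K$ and $c_1=\dots=c_K=0$, so that $\tau^*=\min_{|S|=N}\mathbb E\,\tau_S$. The **non-ideal scenario** is the general case.

## III. Scheduling in Ideal Scenario

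This section identifies limits on all schedulers. They may close rounds by any rule permitted in Section II-A.

### A. Problem Reformulation

For a scheduler with horizon $T$, let

$$W=\mathbb E\sum_{t=1}^T\hat\tau(t),\qquad B=\mathbb E\sum_{t=1}^Tb_0(t).$$

The scheduler is **$\varepsilon$-optimal** for $(K,N)$ if, for every latency distribution on $[1/2,1]^K$,

$$B\ge N\qquad\text{and}\qquad \frac WB\le(1+\varepsilon)\frac{\tau^*}N.\tag{2}$$

This only asks for a nearly optimal time per delivered update, so the scheduler may trade lost updates for shorter rounds. Even so, it must find clients that are fast together.

**Lemma 1.** *Let $0<\gamma\le1/2$ and $\beta\ge0$. Suppose that every latency is $1-\gamma$ (fast) or $1$ (slow). Call a set of at most $N$ clients* good *if, with probability greater than $\beta$, more than $(1-\gamma)N$ of its members are fast. If an $\varepsilon$-optimal scheduler selects a good set at least once with probability $p$, then*

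$$Tp\ \ge\ 1-(1+\varepsilon)\Big(1+\frac{\gamma\beta}{1-\gamma}\Big)\tau^*.$$

*Proof:* See Appendix A. ∎

### B. Lower Bound on the Number of Rounds

**Theorem 1.** *Let $3\le N\le K$ and $\varepsilon\le1/(4N2^N)$. Every scheduler that is $\varepsilon$-optimal for $(K,N)$ has horizon*

$$T\ge\sqrt{\binom KN\Big/(5N2^N)}.$$

*Proof:* See Appendix A. ∎

For fixed small $\varepsilon$, the largest permitted $N$ gives $T=K^{\Omega(\log(1/\varepsilon))}$ as $K\to\infty$. So the exponent of $K$ must grow as $\varepsilon$ decreases, even with unlimited computation.

### C. Lower Bound on Computation

A random 3-CNF formula of density $\Delta$ has $n$ variables and $\Delta n$ independent uniform clauses, each on three distinct variables. A randomized algorithm *refutes at density $\Delta$* if, for all large $n$, it accepts every satisfiable formula of this size with probability at least $2/3$, and rejects a random formula with probability at least $2/3$.

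**Assumption 1.** *For every sufficiently large integer $\Delta$, there is $\xi>0$ such that no algorithm with running time $O(2^{\xi n})$ refutes at density $\Delta$.*

This is the exponential form of Feige's hypothesis [18]. It is supported by sum-of-squares lower bounds [20], and a 4-SAT version is used in [21].

**Theorem 2.** *Under Assumption 1, there is $c>0$ such that, for every sufficiently small $\varepsilon>0$, no randomized scheduler with total running time $O(K^{c/\varepsilon})$ is $\varepsilon$-optimal for all $(K,N)$. The scheduler may choose its horizon, each round costing at least one step, and the constant in $O(\cdot)$ may depend on $\varepsilon$.*

*Proof:* See Appendix B. ∎

## IV. Scheduling in Non-ideal Scenario

We first replace the selected set by a few anchors. We then express the performance of the anchors through low-order statistics, and finally learn these statistics while enforcing the quotas.

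### A. Problem Reformulation

Fix an integer $r\ge1$. An **anchor action** for the available set $A$ is a triple $(S,R,\theta)$ with

$$R\subseteq S\subseteq A,\qquad |S|=n(A),\qquad |R|\le r,\qquad\theta\in\Theta.$$

It starts $S$ and closes the round at $\min\{\theta,\tau_R\}$. A **full action** starts $n(A)$ available clients and waits for all of them. Let $\mathcal U(A)$ be the set of actions of both kinds.

**Lemma 2.** *For every latency distribution, set $S$, deadline $\theta$ and weights $w_k\ge0$ with $\sum_{k\in S}w_k>0$, there is a nonempty $R\subseteq S$ with $|R|\le r$ such that*

$$\sum_{k\in S}w_k\Pr\big(\tau_k\le\min\{\theta,\tau_R\}\big)\ \ge\ \frac r{r+1}\sum_{k\in S}w_k\Pr(\tau_k\le\theta).$$

*Proof:* Draw $k_0,\dots,k_r$ from $S$ with probabilities proportional to $w$, independently of each other and of $\tau$. Put $R=\{k_1,\dots,k_r\}$. Let $E_i$ be the event that $\tau_{k_i}\le\theta$ and $\tau_{k_i}>\tau_{k_j}$ for all $j\ne i$.

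These $r+1$ events are disjoint and equally likely, and each implies $\tau_{k_0}\le\theta$. Therefore

$$\Pr\big(\tau_{k_0}\le\min\{\theta,\tau_R\}\big)=\Pr(\tau_{k_0}\le\theta)-\Pr(E_0)\ge\frac r{r+1}\Pr(\tau_{k_0}\le\theta).$$

Some value of $R$ does at least as well as the average. ∎

Since $R\subseteq S$, the round never becomes longer. The weights will be virtual queue lengths, so a client that is repeatedly cut off gains influence over the choice of anchors.

Learning every anchor set separately would take about $K^{r+1}$ statistics. Subsets of $\tilde O(\sqrt r)$ anchors turn out to suffice. For $1\le d\le r$ and $0\le\delta\le1$, call $(d,\delta)$ **admissible** if there is a polynomial

$$P(y)=\sum_{i=1}^d\alpha_i\binom yi\qquad\text{with}\qquad1\le P(y)\le1+\delta\quad(y=1,\dots,r).\tag{3}$$

Fix such a polynomial. For an anchor action, let $J$ range over the subsets of $R$ with $1\le|J|\le d$. Put $m_J=\min\{\theta,\min_{j\in J}\tau_j\}$, and define the *charge* and the *credits*

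$$\tilde\tau=\sum_J\alpha_{|J|}\,m_J,\qquad \tilde b_k=\frac{\mathbb 1\{k\in S\}}{1+\delta}\sum_J\alpha_{|J|}\,\mathbb 1\{\tau_k\le m_J\}.\tag{4}$$

Every term is observed, because $m_J\le\hat\tau$. For a full action, set $\tilde\tau=1$ and $\tilde b_k=b_k$. In both cases, let $\tilde b_0=\sum_{k\in\mathcal K}\tilde b_k$.

**Lemma 3.**

*(a) The pairs $(r,0)$ and $\big(\min\{r,\lceil\tfrac12\sqrt r\ln(6r)\rceil\},\,1/r\big)$ are admissible. Every polynomial satisfying (3) has $|\alpha_i|\le2^i$.*

*(b) Every action has $\hat\tau\le\tilde\tau\le2$ and $0\le\tilde b_k\le b_k$. An anchor action with $R\neq\emptyset$ also has $\tilde\tau\le(1+\delta)\hat\tau$ and $\tilde b_k\ge b_k/(1+\delta)$.*

*Proof:* See Appendix C. ∎

For an action $u$, let $\mu(u)=\mathbb E\,\tilde\tau$ and $x_k(u)=\mathbb E\,\tilde b_k$. Set

$$\sigma=\frac r{(r+1)(1+\delta)},\qquad\Lambda=2(r+1)K.$$

For $\lambda\in[0,\infty)^{K+1}$, put $w_k=\lambda_0+\lambda_k$ and define

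$$\mathcal L(u,A,\lambda)=\mu(u)-\sum_{k\in\mathcal K}w_kx_k(u)+\sigma\sum_{j=0}^K\lambda_ja_j(A),\qquad g(\lambda)=\mathbb E_A\min_{u\in\mathcal U(A)}\mathcal L(u,A,\lambda).\tag{5}$$

**Lemma 4.** *If $\mathbf c$ is feasible, then $g(\lambda)\le(1+\delta)\tau^*$ for all $\lambda\ge0$. Moreover, $g$ has a maximizer $\lambda^*\in[0,\Lambda/2]^{K+1}$.*

*Proof:* See Appendix D. ∎

The second statement holds even on the boundary of the feasible region. This is why the quotas need no slack.

### B. Proposed Algorithm

Let

$$M=|\Theta|(4rK)^d,\qquad L=\ln(2MKT),\qquad\eta=\frac\Lambda N\sqrt{\frac KT}.$$

The algorithm keeps one statistic $e=(J,\theta,j)$ for each $J\subseteq\mathcal K$ with $1\le|J|\le d$, each $\theta\in\Theta$, and each $0\le j\le K$. An anchor action $(S,R,\theta)$ samples $e$ if $J\subseteq R$ and $j\in S\cup\{0\}$. The sample is $m_J$ when $j=0$, and $\mathbb 1\{\tau_j\le m_J\}$ otherwise.

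Let $z_e$ be the number of samples so far and $y_e$ their mean, with $y_e=0$ if $z_e=0$. With the confidence radius $f_e=\sqrt{2L/(z_e+1)}$, the optimistic estimates are

$$\hat\mu(R,\theta)=\sum_J\Big(\alpha_{|J|}\,y_{(J,\theta,0)}-|\alpha_{|J|}|\,f_{(J,\theta,0)}\Big),$$

$$\hat x_k(R,\theta)=\frac1{1+\delta}\sum_J\Big(\alpha_{|J|}\,y_{(J,\theta,k)}+|\alpha_{|J|}|\,f_{(J,\theta,k)}\Big),$$

where $J$ ranges as in (4). A full action has $\hat\mu=\hat x_k=1$.

> **Algorithm 1: CS-Anchor-Q**
>
> **Initialization:** Set all $z_e$ and all virtual queues $\lambda_j(1)$ to zero.
>
> **Main loop:** For $t=1,\dots,T$:
>
> 1. Observe $A(t)$ and set $w_k=\lambda_0(t)+\lambda_k(t)$.
> 2. Play an action $u(t)\in\mathcal U(A(t))$ minimizing the index $\hat\mu-\sum_{k\in S}w_k\hat x_k$.
> 3. Update the sampled statistics and compute the credits $\tilde b_j(t)$.
> 4. For $0\le j\le K$, set $v_j(t)=\sigma a_j(A(t))-\tilde b_j(t)$ and $\lambda_j(t+1)=\min\{\Lambda,[\lambda_j(t)+\eta v_j(t)]^+\}$.

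For fixed $(R,\theta)$, Step 2 fills the remaining channels with the clients of largest $w_k\hat x_k$. With linear-time selection, this takes $O(2^{|R|}K)$ operations. Since $\sum_{i\le r}\binom Ki2^i\le e^2K^r$, a round takes $O(|\Theta|K^{r+1})$ arithmetic operations.

### C. Upper Bound on Regret

**Theorem 3.** *Consider the model of Section II with any feasible $\mathbf c$. Let $r\ge1$, let $(d,\delta)$ be admissible, and put $\Phi=\sqrt{MKNT\ln(2MKT)}$. Then CS-Anchor-Q satisfies*

$$\mathbb E\sum_{t=1}^T\hat\tau(t)\le(1+\delta)\,T\tau^*+60(r+1)K\,\Phi,\tag{6}$$

$$\sum_{j=0}^K\Big[\sigma q_jT-\mathbb E\sum_{t=1}^Tb_j(t)\Big]^+\le60\,\Phi.\tag{7}$$

*Proof:* See Appendix E. ∎

With $(d,\delta)=(r,0)$, the time regret against the exact optimum is $\tilde O(\sqrt T)$, and every client asymptotically delivers at least $r/(r+1)$ of its quota. Running slightly longer restores the full quotas.

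**Corollary 1.** *Let $0<\varepsilon\le1$. There is $C=(2K/\varepsilon)^{O(\varepsilon^{-1/2}\log(2/\varepsilon))}$ for which the following hold.*

*(a) In the model of Section II with feasible $\mathbf c$, for every $T$, CS-Anchor-Q can be run for at most $2T$ rounds so that its expected wall-clock time is at most*

$$(1+\varepsilon)\,T\tau^*+C\sqrt{|\Theta|\,T\ln(2|\Theta|T)}.$$

*Its expected deliveries fall short of the quotas $q_jT$ by at most $C\sqrt{|\Theta|T\ln(2|\Theta|T)}$ in total. Each round takes $O(|\Theta|K^{\lceil5/\varepsilon\rceil+1})$ operations.*

*(b) In the ideal scenario, it is $\varepsilon$-optimal for every $(K,N)$, with a horizon of at most $C$ and with $(2K/\varepsilon)^{O(1/\varepsilon)}$ operations in total.*

*Proof:* See Appendix E. ∎

By Theorem 2 and Corollary 1(b), under Assumption 1 the best exponent of $K$ in the running time of an $\varepsilon$-optimal scheduler is of order exactly $1/\varepsilon$. The exponent in the number of rounds is at most $\tilde O(\varepsilon^{-1/2})$. Under that assumption, computation is therefore a greater obstacle than data.

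## V. Conclusions

For latencies that are i.i.d. over rounds, independent of availability and arbitrarily dependent across clients, waiting for $O(1/\varepsilon)$ anchors matches the best fair synchronous schedule within $1+\varepsilon$. The anchors can be learned in polynomial time from censored feedback. The running-time exponent is optimal up to a constant factor under Assumption 1.

The exponent in the number of rounds remains open: we have placed it between $\Omega(\log(1/\varepsilon))$ and $O(\varepsilon^{-1/2}\log(2/\varepsilon))$. Our upper bounds hold in expectation and concern the time needed to collect prescribed numbers of updates. They do not compare with arbitrary rules for closing rounds.

## Appendix A: Proofs of Lemma 1 and Theorem 1

*Lemma 1.* Fix a round, and condition on the past and on the scheduler's randomness. This determines $S(t)$. Nothing arrives before time $1-\gamma$, so it also determines whether the round closes before that time. If it does, then $b_0=0$. Otherwise $\hat\tau\ge1-\gamma$, and

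$$\frac{b_0}N-\hat\tau\le\gamma\cdot\mathbb 1\{\text{more than }(1-\gamma)N\text{ members of }S(t)\text{ are fast}\}.$$

Indeed, the left side is nonpositive if $\hat\tau\ge1$, and only fast clients deliver if $\hat\tau<1$.

Thus, whenever $S(t)$ is not good, the conditional expectations satisfy

$$\frac{\mathbb E\,b_0}N\le\Big(1+\frac{\gamma\beta}{1-\gamma}\Big)\mathbb E\,\hat\tau.$$

The expected number of rounds with a good set is at most $Tp$, and always $b_0\le N$. Hence

$$\frac BN\le\Big(1+\frac{\gamma\beta}{1-\gamma}\Big)W+Tp.$$

Substituting both inequalities of (2) proves the lemma, whose claim is trivial when its right side is negative. ∎

*Theorem 1.* Take $\gamma=1/N$, $\beta=2^{-N}$ and $u=\gamma\beta$, so that $\varepsilon\le u/4$. For an $N$-set $S^*$, let the clients be fast or slow according to independent fair coins, conditioned on $S^*$ containing an even number of slow clients.

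Every other set of at most $N$ clients has a uniform pattern. So $S^*$ is the only good set, and $\tau^*=1-2u$. Since $1/(1-\gamma)\le3/2$, Lemma 1 gives

$$Tp\ge1-(1+u/4)(1+3u/2)(1-2u)\ge1-e^{-u/4}\ge u/5.$$

Until $S^*$ is first selected, the observations have the same law as under fully independent coins. Thus $p$ equals the probability that $S^*$ is selected under that law. These probabilities sum to at most $T$ over all $S^*$, so some $S^*$ has $p\le T/\binom KN$. This gives $T^2\ge\frac u5\binom KN$. ∎

## Appendix B: Proof of Theorem 2

Fix $\Delta\ge10^5$ for which Assumption 1 applies, together with its constant $\xi$. Let $\varepsilon\le10^{-10}$. We may assume that $\varepsilon$ is rational, at the cost of a constant factor in $c$.

**The instance.** Take a formula with $n$ variables and $\Delta n$ clauses, and let $\Omega$ be its set of $2n$ literals. Each clause has seven satisfying assignments of its three variables. The three literals made true by such an assignment form a *view*. There are $7\Delta n$ views, counted with multiplicity. Set

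$$\gamma=1000\varepsilon,\qquad\ell=\lceil4000\gamma n\rceil,\qquad N=n,\qquad K=2n\cdot7^\ell.$$

Each client $k$ independently draws $\ell$ independent uniform views, whose union we call $U_k$. These sets are then fixed. In each round, a uniform literal $\omega\in\Omega$ is drawn. Client $k$ has latency $1$ if $\omega\in U_k$, and latency $1-\gamma$ otherwise. Good sets are as in Lemma 1, with $\beta=0.49$.

**Satisfiable formulas.** Let $G$ be the set of $n$ literals made true by a satisfying assignment. Exactly one view of each clause lies in $G$, so $\Pr(U_k\subseteq G)=7^{-\ell}$. The expected number of such clients is $2n$. By the Chernoff bound, there are at least $N$ of them with probability $1-o(1)$.

All of these clients are fast when $\omega\notin G$, so $\tau^*\le1-\gamma/2$. Lemma 1 then shows that an $\varepsilon$-optimal scheduler has

$$Tp\ge1-\exp(0.001\gamma+0.495\gamma-0.5\gamma)\ge0.003\gamma=3\varepsilon.\tag{8}$$

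**Random formulas.** We show that, with probability $1-o(1)$, there is no good set.

A uniform view of a random clause is a uniform triple of literals on distinct variables. For a fixed $G\subseteq\Omega$, the expected fraction of views inside $G$ is therefore $(|G|/2n)^3+O(1/n)$. Apply Hoeffding's inequality over the clauses with deviation $0.003$, and take a union bound over $G$. The failure probability is at most $4^ne^{-1.8n}=o(1)$. Since $0.515^3<0.1366$, we may assume that

$$\text{every }G\text{ with }|G|\le0.515\cdot2n\text{ contains at most a fraction }0.14\text{ of the views.}\tag{9}$$

Fix $G$ with $|G|\le0.51\cdot2n$. Call client $k$ *close* to $G$ if $|U_k\setminus G|\le\ell/1000$. Expose its views in order, and call a view *old* if it lies in the union of $G$ and the earlier views. This union has at most $0.51\cdot2n+3\ell\le0.515\cdot2n$ elements for large $n$. By (9), each view is old with conditional probability at most $0.14$.

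Every view that is not old adds a literal to $U_k\setminus G$. Hence the probability of being close is at most

$$\binom\ell{\lfloor\ell/1000\rfloor}0.14^{\,0.999\ell}\le(1000e)^{\ell/1000}\,0.14^{\,0.999\ell}\le7^{-\ell}e^{-\ell/100}.$$

The clients are independent. For large $n$, the probability that some such $G$ has at least $N/2$ close clients is therefore at most

$$4^n\big(2n\,e^{-\ell/100}\big)^{n/2}=o(1).\tag{10}$$

Now suppose that $S$ is good. Adding clients preserves goodness, so assume $|S|=N$. Let $G$ be the set of literals for which at least $\gamma N$ members of $S$ are slow. Then $|G|<0.51\cdot2n$, and

$$\sum_{k\in S}|U_k\setminus G|\le2n\cdot\gamma N.$$

By Markov's inequality, at least $N/2$ members have $|U_k\setminus G|\le4\gamma n\le\ell/1000$. This is the event bounded in (10).

**The refutation algorithm.** Suppose that an $\varepsilon$-optimal scheduler runs in time $\bar T=O(K^{c/\varepsilon})$, so that $T\le\bar T$. Build the instance and simulate the scheduler independently $\lceil\bar T/\varepsilon\rceil$ times. Accept if it ever selects a good set. Goodness is checked exactly by enumerating the $2n$ literals.

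By (8), a satisfiable formula is accepted with probability at least $1-e^{-3}-o(1)$. A random formula is accepted with probability $o(1)$. For $\varepsilon\le c$, the running time is at most

$$K^{3c/\varepsilon}\,\mathrm{poly}(n)\le7^{\,12\cdot10^6\,cn}\,\mathrm{poly}(n),$$

where the polynomials may depend on $\varepsilon$. This is $O(2^{\xi n})$ for a small enough $c$ depending only on $\xi$, contradicting Assumption 1. ∎

## Appendix C: Proof of Lemma 3

(a) The coefficients $\alpha_i=(-1)^{i+1}$ for $1\le i\le r$ give $P(y)=1$ for $y=1,\dots,r$. This covers $d=r$.

Otherwise $r\ge2$ and $d=\lceil\frac12\sqrt r\ln(6r)\rceil$. Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$, and set

$$\zeta=\frac1{\mathsf T_d\big(\frac{r+1}{r-1}\big)},\qquad P(y)=\frac{1-\zeta\,\mathsf T_d\big(\frac{r+1-2y}{r-1}\big)}{1-\zeta}.$$

Since $\mathsf T_d(s)\ge\frac12(s+\sqrt{s^2-1})^d$ for $s\ge1$,

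$$\zeta\le2\Big(\frac{\sqrt r-1}{\sqrt r+1}\Big)^d\le2e^{-2d/\sqrt r}\le\frac1{3r}.$$

We have $P(0)=0$, so $P$ has the form in (3). For $1\le y\le r$, the argument of $\mathsf T_d$ lies in $[-1,1]$. Hence $1\le P(y)\le(1+\zeta)/(1-\zeta)\le1+1/r$.

For any polynomial in (3), $\alpha_i=\sum_{j=0}^i(-1)^{i-j}\binom ijP(j)$ with $0\le P(j)\le2$. The binomial coefficients of each sign sum to $2^{i-1}$, so $|\alpha_i|\le2^i$.

(b) The claims are immediate for full actions and for $R=\emptyset$. Otherwise, counting the subsets $J$ gives

$$\tilde\tau=\int_0^\theta P\big(|\{j\in R:\tau_j>s\}|\big)\,ds,$$

and, for $k\in S$,

$$(1+\delta)\,\tilde b_k=\mathbb 1\{\tau_k\le\theta\}\,P\big(|\{j\in R:\tau_j\ge\tau_k\}|\big).$$

Replacing $P(y)$ by $\mathbb 1\{y\ge1\}$ turns the right sides into $\hat\tau$ and $b_k$, respectively. The claims follow from (3). ∎

## Appendix D: Proof of Lemma 4

**Upper bound.** Fix $\lambda\ge0$ and an optimal synchronous policy. Suppose that the policy plays $(S,\theta)$ on $A$. Choose $R$ by Lemma 2, or take $R=\emptyset$ if $\sum_{k\in S}w_k=0$. Extend $S$ to $n(A)$ available clients. By Lemma 3(b), the resulting action $u$ satisfies

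$$\mu(u)\le(1+\delta)\,\mathbb E\min\{\theta,\tau_S\},\qquad\sum_kw_kx_k(u)\ge\sigma\sum_{k\in S}w_k\Pr(\tau_k\le\theta).$$

Under the synchronous policy, a client $k\in S$ delivers exactly when $\tau_k\le\theta$. Write $b_j^*$ for that policy's deliveries. Averaging over $A$ and over the policy gives

$$g(\lambda)\le(1+\delta)\tau^*+\sigma\sum_{j=0}^K\lambda_j\big(q_j-\mathbb E\,b_j^*\big)\le(1+\delta)\tau^*.$$

**Bounded maximizer.** The function $g$ is a minimum of finitely many affine functions and is bounded above on the orthant, so it attains its maximum there. Among the maximizers, choose $\lambda$ with the smallest $\sum_j\lambda_j$.

We claim that consecutive values in $\{0,w_1,\dots,w_K\}$ differ by at most $r+1$. This implies $\lambda_j\le\max_kw_k\le(r+1)K=\Lambda/2$ for all $j$.

Suppose instead that consecutive values $v<v'$ satisfy $v'-v>r+1$. Let $H=\{k:w_k\ge v'\}$. For a small $s>0$, define $\lambda'$ as follows.

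- If $H=\mathcal K$ and $\lambda_0>0$, decrease $\lambda_0$ by $s$, and put $a_H(A)=a_0(A)$.
- Otherwise, decrease $\lambda_k$ by $s$ for every $k\in H$, and put $a_H(A)=\sum_{k\in H}c_k$. These coordinates are positive, because $\lambda_0\le v$ in this case.

For small $s$, we have $\lambda'\ge0$. Its weights $w'=w-s\mathbf 1_H$ are at least $v+r+1$ on $H$ and at most $v$ elsewhere. Let $h(A)=\min\{N,|A\cap H|\}$. Then

$$\mathbb E\,a_H(A)\le\mathbb E\,h(A),\tag{11}$$

by the definition of $a_0$ in the first case and by feasibility in the second.

Fix $A$, and let $u_A$ minimize $\mathcal L(\cdot,A,\lambda')$. Let $S^\circ$ consist of $n(A)$ available clients of largest weight $w'$. It contains $h(A)$ members of $H$. Comparing $u_A$ with the full action on $S^\circ$, and using $\mu(u_A)\ge0$, gives

$$\sum_{k\in S^\circ}w'_k-\sum_kw'_kx_k(u_A)\le1.\tag{12}$$

The weights $w''=w'-(r+1)\mathbf 1_H$ are nonnegative, and $S^\circ$ is also a heaviest set for them. The vector $x(u_A)$ has entries in $[0,1]$ and is supported on at most $n(A)$ available clients. Hence $\sum_kw''_kx_k(u_A)\le\sum_{k\in S^\circ}w''_k$. Combining this with (12) gives

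$$\sum_{k\in H}x_k(u_A)\ge h(A)-\frac1{r+1}.$$

The left side is nonnegative and $h(A)$ is an integer, so the left side is at least $\frac r{r+1}h(A)\ge\sigma h(A)$. By (11),

$$g(\lambda)\le\mathbb E\,\mathcal L(u_A,A,\lambda)=g(\lambda')+s\,\mathbb E\Big[\sigma a_H(A)-\sum_{k\in H}x_k(u_A)\Big]\le g(\lambda').$$

So $\lambda'$ is a maximizer with a smaller sum, a contradiction. ∎

## Appendix E: Proofs of Theorem 3 and Corollary 1

Write $g^*=g(\lambda^*)$. The latency vector of round $t$ is independent of the past, of $A(t)$ and of $u(t)$. Hence, for every $\lambda$ determined before round $t$,

$$\mathbb E\big[\tilde\tau(t)+\langle\lambda,v(t)\rangle\big]=\mathbb E\,\mathcal L(u(t),A(t),\lambda).\tag{13}$$

**Confidence bounds.** There are at most $2|\Theta|K^{d+1}\le2MK$ statistics. Whether a statistic is sampled in a round is decided before that round's latencies are drawn. Its successive samples can therefore be regarded as an i.i.d. sequence in $[0,1]$.

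For $z_e\ge1$, we have $f_e\ge\sqrt{L/z_e}$. For $z_e=0$, we have $f_e\ge1$. By Hoeffding's inequality and a union bound over statistics and sample counts, every $y_e$ always lies within $f_e$ of its true mean, except with probability

$$4MKT\,e^{-2L}\le1/T.$$

Call this event $\mathcal E$.

**Cost of learning.** Define

$$\rho_t=\mathcal L(u(t),A(t),\lambda(t))-\min_{u\in\mathcal U(A(t))}\mathcal L(u,A(t),\lambda(t)).$$

Since $w_k\le2\Lambda$, we always have $0\le\rho_t\le2+2\Lambda N\le3\Lambda N$.

On $\mathcal E$, the index of every action $u$ is at most $\mu(u)-\sum_kw_kx_k(u)$. So $\rho_t$ is at most the error in the index of $u(t)$. Using $|\alpha_i|\le2^d$, this gives

$$\rho_t\le2^{d+2}\Lambda\sum_{e\text{ sampled in round }t}f_e.$$

A statistic that is sampled $Z$ times contributes a total radius of at most $2\sqrt{2LZ}$. Each round samples at most $r^d(N+1)\le2r^dN$ statistics. By the Cauchy–Schwarz inequality, on $\mathcal E$,

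$$\sum_t\rho_t\le2^{d+3}\Lambda\sqrt{2L\cdot2|\Theta|K^{d+1}\cdot2r^dNT}=8\sqrt8\,\Lambda\Phi\le23\Lambda\Phi.$$

The complement of $\mathcal E$ contributes at most $3\Lambda N\le3\Lambda\Phi$ to the expectation.

Since $A(t)$ is independent of $\lambda(t)$, the minimum in the definition of $\rho_t$ has expectation $\mathbb E\,g(\lambda(t))\le g^*$. By (13),

$$\mathbb E\sum_t\big[\tilde\tau(t)+\langle\lambda(t),v(t)\rangle\big]\le Tg^*+26\Lambda\Phi.\tag{14}$$

**Virtual queues.** Feasibility gives $\sum_{k\in\mathcal K}c_k\le N$. Also $|v_0|\le N$, and $|v_k|\le1$ for $k\in\mathcal K$. Thus

$$\|v(t)\|^2\le N^2+\sum_{k\in\mathcal K}|v_k(t)|\le N^2+2N\le3N^2.$$

Step 4 projects onto the box $[0,\Lambda]^{K+1}$. For every $\lambda$ in this box,

$$\|\lambda(t+1)-\lambda\|^2\le\|\lambda(t)-\lambda\|^2-2\eta\langle\lambda-\lambda(t),v(t)\rangle+3\eta^2N^2.$$

Summing over $t$, and using $\|\lambda\|^2\le2K\Lambda^2$ and $N\le M$, gives

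$$\sum_t\langle\lambda-\lambda(t),v(t)\rangle\le\frac{K\Lambda^2}\eta+\frac32\eta N^2T=\frac52\Lambda N\sqrt{KT}\le\frac52\Lambda\Phi.$$

Together with (14), this shows that every fixed $\lambda\in[0,\Lambda]^{K+1}$ satisfies

$$\mathbb E\sum_t\big[\tilde\tau(t)+\langle\lambda,v(t)\rangle\big]\le Tg^*+30\Lambda\Phi.\tag{15}$$

**Conclusion of Theorem 3.** Take $\lambda=0$ in (15). Since $\hat\tau\le\tilde\tau$ and $g^*\le(1+\delta)\tau^*$, this gives (6).

Next, let $I=\{j:\mathbb E\sum_tv_j(t)>0\}$ and take $\lambda=\lambda^*+\frac\Lambda2\mathbf 1_I$. This point lies in the box by Lemma 4. By (5) and (13),

$$\mathbb E\sum_t\big[\tilde\tau(t)+\langle\lambda^*,v(t)\rangle\big]\ge Tg^*.$$

Subtracting this from (15) yields $\sum_{j\in I}\mathbb E\sum_tv_j(t)\le60\Phi$. Since $\tilde b_j\le b_j$, this gives (7). ∎

**Proof of Corollary 1.** Use the second admissible pair of Lemma 3. Then $\delta=1/r$, $\sigma=(1+1/r)^{-2}$ and $d=O(\sqrt r\log(2r))$.

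(a) Take $r=\lceil5/\varepsilon\rceil$ and run for $\lceil T/\sigma\rceil\le2T$ rounds. The leading term of (6) is at most

$$(1+1/r)^3\,T\tau^*+2\le e^{0.6\varepsilon}\,T\tau^*+2\le(1+\varepsilon)\,T\tau^*+2.$$

The remaining claims follow from (7), the definition of $\Phi$, and the operation count in Section IV-B.

(b) Take $r=\lceil10/\varepsilon\rceil$, so that $(1+\delta)/\sigma\le1+\varepsilon/2$. Choose $T\ge3$ with $60(r+1)K\Phi\le\varepsilon T/100$. A horizon of $(2K/\varepsilon)^{O(d)}$ suffices. Since $\tau^*\ge1/2$ and $\sigma\ge1/2$, Theorem 3 gives

$$W\le(1+\delta)\,T\tau^*\,(1+\varepsilon/50),\qquad B\ge\sigma NT\,(1-\varepsilon/50).$$

These imply (2). The total number of operations is $O(TK^{r+1})=(2K/\varepsilon)^{O(1/\varepsilon)}$. ∎
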